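# On sufficiency of mean–semideviation conditions for stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second degree stochastic dominance implies a sequence of inequalities for means and central semideviations. We determine how much dominance can be recovered from them. For bounded symmetric outcomes, the corresponding inequalities for central deviations imply dominance of infinite degree once the deviations of the preferred outcome are divided by $e^{1/e}$. No division is needed if the trade-off coefficient is raised from $1$ to $e$. Both constants are best possible. For dominance of degree $k+1$ between symmetric outcomes on $n$ equally likely scenarios, the best divisor lies between $\frac16 n^{1/(4k-1)}$ and $3n^{1/(4k-1)}$. Without symmetry, the same results hold for semideviations and outcomes truncated at their means. We derive matching upper and lower bounds for optimization of mixed mean–semideviation objectives over compact convex sets with finitely many scenarios.

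**Key words.** decisions under risk – stochastic dominance – mean–risk models – best constants – portfolio optimization

## 1. Introduction

A mean–risk model replaces a random outcome by a few numbers. Two questions decide whether this is acceptable. Can the model select an outcome that is stochastically dominated? And can it overlook an outcome that some risk averse decision maker would much prefer?

Ogryczak and Ruszczyński [8] answered the first question for the central semideviations and deviations
$$
\bar\delta_X^{(m)}=\|(\mu_X-X)_+\|_m,\qquad \delta_X^{(m)}=\|X-\mu_X\|_m,\qquad m=1,2,\dots,
$$
where $\mu_X=\mathbb EX$. Consider, for $\alpha>0$, the conditions
$$
\mu_X\ge\mu_Y,\qquad \mu_X-\alpha\bar\delta_X^{(m)}\ge\mu_Y-\alpha\bar\delta_Y^{(m)}\quad\text{for all } m=1,2,\dots, \tag{$S_\alpha$}
$$
$$
\mu_X\ge\mu_Y,\qquad \mu_X-\alpha\delta_X^{(m)}\ge\mu_Y-\alpha\delta_Y^{(m)}\quad\text{for all } m=1,2,\dots. \tag{$D_\alpha$}
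$$
By [8, Corollaries 2 and 3], second degree dominance of $X$ over $Y$ implies $(S_1)$, and for symmetric variables it implies $(D_1)$. Consequently, a unique maximizer of $\mu_X-\sum_m\lambda_m\bar\delta_X^{(m)}$, with nonnegative weights of sum at most one, is efficient [8, Corollary 5].

The second question asks for a converse. We measure the distance from dominance by the factor $c\ge1$ for which the *contraction*
$$
X_c=\mu_X+\frac{X-\mu_X}{c}
$$
dominates $Y$. For bounded symmetric variables we prove the following.

* Under $(D_\alpha)$ with $\alpha\le e$, the best factor for dominance of infinite degree is $e^{\alpha/e}/\alpha$. It equals $e^{1/e}=1.444\ldots$ for the conditions of [8], and it first reaches $1$ at $\alpha=e$.
* Under $(D_1)$, on $n$ equally likely scenarios, the best factor for dominance of degree $k+1$ is $n^{1/(4k-1)}$ up to absolute constants. It tends to $e^{1/e}$ when $n\to\infty$ and $k/\ln n\to\infty$.

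For general bounded variables the same statements hold under $(S_\alpha)$, provided that both outcomes are truncated at their means. We show that the truncation cannot simply be omitted.

Necessary moment conditions for dominance go back to Fishburn [4] and O'Brien [7]. In the opposite direction, it is classical that ordered moments of nonnegative variables give ordered moment generating functions [10, Chap. 5]. This covers the case $\mu_X=\mu_Y$ of our first result. The constants $e$ and $e^{1/e}$ arise when a larger mean has to pay for larger deviations. Bu and Cai [1] characterize dominance by positive semidefiniteness of Hankel matrices of moment differences. Their conditions involve signed combinations of moments, and are not comparisons of mean–risk objectives.

Best scale factors for convex order comparison have been found by Davis and Power [3] and by Khribch and Chérief-Abdellatif [6], for a fixed Gaussian or Laplace reference distribution. Here the reference distribution varies. Gotoh and Uryasev [5] measured the proximity of a CVaR norm to a single $\ell_p$-norm. Our second result treats all orders simultaneously, and every degree of dominance.

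Section 2 fixes the notation. Sections 3 and 4 deal with the infinite degree and the finite degrees. In Sect. 5 we apply the results to optimization over a convex set.

## 2. Stochastic dominance

The outcomes that we compare are bounded random variables. A variable is *symmetric* if $X-\mu_X$ and $\mu_X-X$ have the same distribution. An *$n$-scenario variable* is a function on a space of $n\ge2$ equally likely points.

Let $F_X$ be the distribution function of $X$. For an integer $k\ge1$, the relation $X\succeq_{(k+1)}Y$ means (see [8, Proposition 1]) that
$$
\mathbb E(\eta-X)_+^k\le\mathbb E(\eta-Y)_+^k\quad\text{for all }\eta\in\mathbb R. \tag{1}
$$
*Dominance of infinite degree*, $X\succeq_{(\infty)}Y$, means that
$$
\mathbb Ee^{-tX}\le\mathbb Ee^{-tY}\quad\text{for all }t>0. \tag{2}
$$
It is the common preference of all decision makers with completely monotone marginal utility [12, 13]. Each degree implies all higher ones. For the infinite degree, multiply (1) by $e^{-t\eta}$ and integrate over $\eta$.

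If $c'\ge c$, then $X_{c'}$ is a convex combination of $X_c$ and $\mu_X$, so $X_{c'}\succeq_{(2)}X_c$ by Jensen's inequality. We write
$$
\underline Y=\min(Y,\mu_Y),\qquad \underline X_c=\min(X_c,\mu_X)
$$
for the truncated outcomes. The variable $\underline X_c$ is nondecreasing in $c$.

Semideviations do not record how gains above the mean are spread. Let $Y=\pm1$ with equal probabilities, and let $X$ take the values $-1,0,1/(2p)$ with probabilities $\frac12,\frac12-p,p$. The means and all semideviations coincide. Expanding (2) at $t=0$ shows that $X_c\succeq_{(\infty)}Y$ requires $c^2\ge1/(4p)$. Thus no universal factor exists for general untruncated outcomes. The truncation can, however, be exchanged for a sure payment.

**Proposition 1.** *If $\underline X_c$ dominates $\underline Y$ in some degree $2,3,\dots,\infty$, then $X_c+\bar\delta_Y^{(1)}$ dominates $Y$ in that degree.*

*Proof.* Put $\bar\delta=\bar\delta^{(1)}_Y$. Since $X_c\ge\underline X_c$, it suffices to show that $\underline Y+\bar\delta\succeq_{(2)}Y$. The quantity $\mathbb E(\eta-\bar\delta-\underline Y)_+$ equals $\mathbb E(\eta-\bar\delta-Y)_+$ if $\eta\le\mu_Y+\bar\delta$, and $\eta-\mu_Y$ otherwise. Both are at most $\mathbb E(\eta-Y)_+$. □

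We treat the general and the symmetric case together. Put $\Delta=\mu_X-\mu_Y$, and
$$
\begin{aligned}
&A=(\mu_X-X)_+, && B=(\mu_Y-Y)_+ &&\text{under }(S_\alpha),\\
&A=|X-\mu_X|, && B=|Y-\mu_Y| &&\text{under }(D_\alpha).
\end{aligned}
$$
In both cases the conditions read
$$
\Delta\ge0,\qquad \|A\|_m\le\|B\|_m+\Delta/\alpha\quad\text{for all }m=1,2,\dots. \tag{3}
$$
For symmetric variables $\bar\delta^{(m)}=2^{-1/m}\delta^{(m)}$, so $(D_\alpha)$ implies $(S_\alpha)$. Symmetric counterexamples therefore serve both cases.

Two of our examples are built from the exponential variable $Z(\omega)=-\ln(1-\omega)$ on $[0,1)$ with Lebesgue measure. It satisfies
$$
\|Z\|_m=(m!)^{1/m}>\frac me,\qquad \frac{\|Z\|_m}{m}\to\frac1e,\qquad \mathbb Ee^{tZ}=\frac1{1-t}\quad(t<1). \tag{4}
$$
Its discretizations $Z_N(\omega)=Z(\lfloor N\omega\rfloor/N)$ have $N$ equally likely values, satisfy $0\le Z_N\le Z$, and converge to $Z$ pointwise. By $\varepsilon$ we denote a fair random sign independent of $\omega$.

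## 3. Sufficient conditions for dominance of infinite degree

Define
$$
\kappa(\alpha)=\frac{e^{\alpha/e}}{\alpha}\quad\text{for }0<\alpha\le e,\qquad \kappa(\alpha)=1\quad\text{for }\alpha>e.
$$
For $\alpha\le e$ it is convenient to put $T=\alpha/e$, so that $\kappa(\alpha)=e^{T-1}/T\ge1$. We shall use Euler's series for the tree function (see [2]):
$$
\sum_{m=1}^\infty\frac{x(x+m)^{m-1}}{m!}\,\big(Te^{-T}\big)^m=e^{xT}-1,\qquad x>0,\quad 0\le T\le1. \tag{5}
$$
The case $T=1$ follows from $T<1$ by monotone convergence.

**Lemma 1.** *Let $A,B\ge0$ be bounded and satisfy (3) with $\alpha\le e$, and let $\kappa=\kappa(\alpha)$. Then for all $t>0$*
$$
\mathbb Ee^{tA/\kappa}\le e^{t\Delta}\,\mathbb Ee^{tB},\qquad \mathbb E\cosh(tA/\kappa)\le e^{t\Delta}\,\mathbb E\cosh(tB).
$$

*Proof.* For $\Delta=0$ compare the power series term by term. Let $\Delta>0$, and put $x=t\Delta/T$ and $b=t\|B\|_m$. By (3), $t\|A\|_m\le b+x/e$. Convexity of the $m$th power, with the weights $m/(x+m)$ and $x/(x+m)$, gives
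$$
\Big(b+\frac xe\Big)^m\le\Big(1+\frac xm\Big)^{m-1}b^m+x(x+m)^{m-1}e^{-m}.
$$
The inequality $y\le e^{y-1}$ at $y=T(1+x/m)$ yields $1+x/m\le\kappa e^{t\Delta/m}$. Moreover, $1/(e\kappa)=Te^{-T}$. Hence
$$
\mathbb E(tA/\kappa)^m\le e^{t\Delta}\,\mathbb E(tB)^m+x(x+m)^{m-1}\big(Te^{-T}\big)^m .
$$
Divide by $m!$ and sum over all $m\ge1$, or over all even $m\ge2$. By (5), the last terms contribute at most $e^{t\Delta}-1$. Adding $1$ to both sides gives the two assertions. □

**Lemma 2.** *Let $1\le c<\kappa(\alpha)$. There exist symmetric $X,Y$ on finitely many equally likely scenarios, and $t>0$, such that $(D_\alpha)$ holds and*
$$
\mathbb Ee^{-tX_c}>\mathbb Ee^{-t\underline Y}. \tag{6}
$$

*Proof.* Here $\alpha<e$, so $T<1$. Write $\kappa=\kappa(\alpha)$, fix $t\in(c/\kappa,1)$, and take $L>0$ so large that
$$
\tfrac14\, e^{(t\kappa/c-1)L}>\frac1{1-t}.
$$
Put $\Delta=(1-T)L$ and $B=Z_N$. Let $A=\kappa L$ on $\lfloor Ne^{-TL}\rfloor$ of the $N$ level sets of $Z_N$, and $A=0$ elsewhere. Define
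$$
X=\Delta+\varepsilon A,\qquad Y=\varepsilon B .
$$
For $y>0$ we have $e^{T(1-1/y)}\le y^T\le Ty+1-T$. Taking $y=m/L$ we obtain
$$
\|A\|_m\le\kappa Le^{-TL/m}=\frac{L}{eT}\,e^{T(1-L/m)}\le\frac me+\frac\Delta\alpha . \tag{7}
$$
Choose $M$ with $\|Z\|_M>\kappa L$. By (4) and dominated convergence, for large $N$ we have $\|B\|_M>\kappa L$, and $\|B\|_m>m/e$ for all $m<M$. Then (3) holds for $m<M$ by (7), and for $m\ge M$ because $A\le\kappa L$.

For large $N$ we also have $\mathbb P\{A=\kappa L,\ \varepsilon=-1\}\ge\frac14e^{-TL}$. Therefore
$$
\mathbb Ee^{-tX_c}\ge\tfrac14\,e^{-TL-t\Delta+t\kappa L/c}\ge\tfrac14\,e^{(t\kappa/c-1)L}>\mathbb Ee^{tZ}\ge\mathbb Ee^{-t\underline Y}.
$$
□

The two lemmas give the main result of this section.

**Theorem 1.** *For $\alpha>0$ and $c\ge1$ the following statements are equivalent:*

(i) *$c\ge\kappa(\alpha)$;*

(ii) *for all bounded symmetric $X,Y$, condition $(D_\alpha)$ implies $X_c\succeq_{(\infty)}Y$;*

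(iii) *for all bounded $X,Y$, condition $(S_\alpha)$ implies $\underline X_c\succeq_{(\infty)}\underline Y$.*

*Proof.* Assume (i). Condition (3) becomes stronger as $\alpha$ grows, so we may take $\alpha\le e$. In the symmetric and the general case, respectively,
$$
\mathbb Ee^{-tX_c}=e^{-t\mu_X}\,\mathbb E\cosh(tA/c),\qquad \mathbb Ee^{-t\underline X_c}=e^{-t\mu_X}\,\mathbb Ee^{tA/c}.
$$
The same formulas hold for $Y$, with $B$ in place of $A/c$. Lemma 1 gives (ii) and (iii). If (i) fails, the pair from Lemma 2 violates both statements, because $\underline X_c\le X_c$ and $\underline Y\le Y$. □

In particular, for bounded symmetric variables,
$$
X\succeq_{(2)}Y\ \Rightarrow\ (D_1),\qquad\qquad (D_e)\ \Rightarrow\ X\succeq_{(\infty)}Y .
$$
The first implication is from [8]. In the second, $e$ cannot be replaced by any smaller number.

## 4. Sufficient conditions for dominance of finite degree

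For a finite degree the factor depends on the probability of the worst outcome of $Y$. We say that a bounded variable $V$ has *property $(P_n)$* if $\mathbb P\{V=\operatorname{ess\,sup}V\}\ge1/n$. In that case
$$
\|(V-z)_+\|_\infty\le n^{1/k}\,\|(V-z)_+\|_k\quad\text{for all }z\in\mathbb R. \tag{8}
$$
The first lemma selects, for each target, a single order $m$ that controls the shortfall.

**Lemma 3.** *Let $A,B\ge0$ be bounded and satisfy (3) with $\alpha=1$, and let $B$ have property $(P_n)$. Let $k\ge1$ and $c=3n^{1/(4k-1)}$. Then*
$$
\mathbb E(A/c-\Delta-z)_+^k\le\mathbb E(B-z)_+^k\quad\text{for all }z\in\mathbb R. \tag{9}
$$

*Proof.* First note that
$$
\|A\|_j\le\|B\|_j+\Delta\le2\|B+\Delta\|_j\quad\text{for all }j\ge1. \tag{10}
$$
If $z<-\Delta$, put $r=-\Delta-z>0$. Then (9) reads $\mathbb E(A/c+r)^k\le\mathbb E(B+\Delta+r)^k$, which follows from (10) and the binomial formula.

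Now let $\tau=z+\Delta\ge0$. Put $V=(B-z)_+$ and $g=\|V\|_k$. We must show that $\mathbb E(A/c-\tau)_+^k\le g^k$.

We have $\|B\|_m-z\le2\|V\|_m$. Indeed, $B\le z+V$ if $z\ge0$, while $V=B+|z|$ if $z<0$. For $m\ge k$ we also have $\mathbb EV^m\le\|V\|_\infty^{m-k}g^k$. Together with (3) and (8), this gives
$$
\|A\|_m\le\tau+2g\,n^{1/k-1/m}\quad\text{for }m=k,k+1,\dots,\infty. \tag{11}
$$
If $g\ge\tau$, then $\|A\|_k\le3g$ and the claim follows. If $g\le\tau n^{-1/k}$, then $A\le3\tau$ and the left hand side of (9) vanishes.

In the remaining case $\tau>0$ and $g=\tau n^{-s/k}$ with $0<s<1$. Put $\theta=1/(4k-1)$ and $m=\max(k,\lceil s/\theta\rceil)$. We claim that
$$
\frac sm\le\theta,\qquad(1-s)\Big(\frac1k-\frac1m\Big)\le\theta. \tag{12}
$$
The first inequality is clear, and so is the second if $m=k$. If $m>k$, then $s>(m-1)\theta$, that is, $1-s<(4k-m)\theta$. The second inequality then follows from
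$$
(4k-m)(m-k)=km-(m-2k)^2\le km .
$$
By (11) and (12),
$$
\|A\|_m\le\tau n^{-s/m}\Big(n^{s/m}+2n^{(1-s)(1/k-1/m)}\Big)\le c\,\tau n^{-s/m}.
$$
Since $(y-\tau)_+^k\le\tau^{k-m}y^m$ for $y\ge0$, we conclude that $\mathbb E(A/c-\tau)_+^k\le\tau^kn^{-s}=g^k$. □

For large $k$ it is better to pass through the infinite degree. The next lemma combines the standard bound of a power by an exponential (see, e.g., Pinelis [9]) with a reverse bound.

**Lemma 4.** *Let $U,V$ be bounded, with $\mathbb Ee^{tU}\le\mathbb Ee^{tV}$ for all $t>0$. Suppose that $\mathbb EV\ge0$ and that $V$ has property $(P_n)$. Let $k\ge2$ and $d=\frac k{k-1}n^{1/k}$. Then*
$$
\mathbb E(U/d-z)_+^k\le\mathbb E(V-z)_+^k\quad\text{for all }z\in\mathbb R .
$$

*Proof.* We first show that
$$
e^{ky/d}\le(1+y)_+^k-k(1-1/d)\,y\quad\text{for all }y\le n^{1/k}-1. \tag{13}
$$
Let $f(y)$ be the right hand side minus the left. Then $f(0)=0$ and
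$$
\frac{f'(y)}k=\big((1+y)_+^{k-1}-1\big)-\frac1d\big(e^{ky/d}-1\big).
$$
For $0\le y\le n^{1/k}-1$ we have $\ln(1+y)\ge yn^{-1/k}$. Hence $(1+y)^{k-1}\ge e^{ky/d}\ge1$ and $f'(y)\ge0$. For $y\le0$ we have $(1+y)_+^{k-1}\le e^{(k-1)y}\le e^{ky/d}\le1$, so $f'(y)\le0$. This proves (13).

Put $g=\|(V-z)_+\|_k$. If $g=0$, then $V\le z$, so $z\ge0$. Letting $t\to\infty$ in the hypothesis gives $U\le z$, and hence $U/d\le z$.

Let $g>0$, and put $h=1+z/g$ and $W=V/g-h$. Then $\mathbb E(1+W)_+^k=1$ and $\mathbb EW\ge-h$. By (8), $W\le n^{1/k}-1$. From (13),
$$
\mathbb Ee^{kW/d}\le1+k(1-1/d)h\le e^{k(1-1/d)h},
$$
that is, $\mathbb Ee^{kV/(gd)}\le e^{kh}$. Using $w_+^k\le e^{k(w-1)}$ with $w=(U/d-z)/g$, we obtain
$$
g^{-k}\,\mathbb E(U/d-z)_+^k\le e^{-kh}\,\mathbb Ee^{kU/(gd)}\le e^{-kh}\,\mathbb Ee^{kV/(gd)}\le1 .
$$
□

**Theorem 2.** *Let $X,Y$ be bounded, with $\mathbb P\{Y=\operatorname{ess\,inf}Y\}\ge1/n$. Let*
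$$
c=3n^{1/(4k-1)}\ \ (k\ge1)\qquad\text{or}\qquad c=e^{1/e}\,\frac k{k-1}\,n^{1/k}\ \ (k\ge2). \tag{14}
$$

(i) *If $(S_1)$ holds, then $\underline X_c\succeq_{(k+1)}\underline Y$.*

(ii) *If $X,Y$ are symmetric and $(D_1)$ holds, then $X_c\succeq_{(k+1)}Y$.*

*Proof.* We may assume that $\mu_Y=0$ and $\mu_X=\Delta$.

Consider first the second value in (14), $c=\kappa d$ with $\kappa=e^{1/e}$. By Theorem 1, Lemma 4 applies to $U=-\underline X_\kappa$, $V=-\underline Y$ in case (i), and to $U=-X_\kappa$, $V=-Y$ in case (ii). Since $\Delta\ge0$, we have $\underline X_c\ge\underline X_\kappa/d$ and $X_c\ge X_\kappa/d$. Both assertions follow.

Now let $c=3n^{1/(4k-1)}$. Assertion (i) is Lemma 3 with $z=-\eta$. For (ii), define
$$
R_j(\eta)=\mathbb E(\eta-Y)_+^j-\mathbb E(\eta-X_c)_+^j,\qquad j\ge1 .
$$
For $\eta\le\Delta$, symmetry gives
$$
2R_j(\eta)\ge\mathbb E(B+\eta)_+^j-\mathbb E(A/c-\Delta+\eta)_+^j .
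$$
Thus $R_k\ge0$ on $(-\infty,\Delta]$ by Lemma 3, and $R_j(\Delta)\ge0$ for every $j$ by (10). It remains to consider $\eta=\Delta+r$ with $r\ge0$.

Let $k=1$. The distribution function of a symmetric variable has integral $r$ over the interval of radius $r$ around its mean. Since $F_Y$ is nondecreasing,
$$
R_1(\Delta+r)-R_1(\Delta-r)=\int_{\Delta-r}^{\Delta+r}F_Y(\xi)\,d\xi-r\ge\int_{-r}^rF_Y(\xi)\,d\xi-r=0 .
$$
Hence $R_1(\Delta+r)\ge0$.

Let $k\ge2$. Since $\mathbb E(\xi-Y)_+\ge\xi$,
$$
\mathbb E(\eta-Y)_+^2=\tfrac12\|B\|_2^2+2\int_0^\eta\mathbb E(\xi-Y)_+\,d\xi\ge\tfrac12\|B\|_2^2+\Delta^2+r^2 .
$$
On the other hand, by (3),
$$
\mathbb E(\eta-X_c)_+^2\le r^2+\|A\|_2^2/c^2\le r^2+\tfrac29\big(\|B\|_2^2+\Delta^2\big).
$$
So $R_2\ge0$ on $[\Delta,\infty)$. As $R_j'=jR_{j-1}$ and $R_j(\Delta)\ge0$, induction on $j$ gives $R_k\ge0$ there. □

The exponent $1/(4k-1)$ cannot be reduced, whatever trade-off coefficient is used.

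**Theorem 3.** *Let $k\ge1$, $n\ge2$ and $H=\lfloor(n/2)^{1/(4k-1)}\rfloor$. There exist symmetric $n$-scenario variables $X,Y$ that satisfy $(D_\alpha)$ for every $\alpha>0$, and for which $X_c\succeq_{(k+1)}\underline Y$ implies $c>H/2$.*

*Proof.* Put $N=H^{4k-1}$, so that $2N\le n$. For $i=1,\dots,N$ define
$$
a_i=\begin{cases}H,& i\le H^{2k},\\ 0,& i>H^{2k},\end{cases}\qquad
b_i=\begin{cases}H^2,& i=1,\\ 1,& i>1.\end{cases}
$$
Let $(X,Y)$ take the values $\pm(a_i,b_i)$ on $2N$ scenarios, and $(0,0)$ on the others. Both means are zero. For every integer $m\ge1$, either $m\le2k-1$ or $m\ge2k$, so
$$
\sum_ia_i^m=H^{2k+m}\le\max\big(H^{4k-1},H^{2m}\big)\le\sum_ib_i^m .
$$
Hence $\delta_X^{(m)}\le\delta_Y^{(m)}$ for all $m$. Inequality (1) for $X_c$ and $\underline Y$ at $\eta=-1$ reads
$$
H^{2k}(H/c-1)_+^k\le(H^2-1)^k .
$$
It forces $H/c-1<1$. □

Let $C(k,n)$ be the infimum of those $c\ge1$ for which $(D_1)$ implies $X_c\succeq_{(k+1)}Y$ for all symmetric $n$-scenario variables.

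**Corollary 1.** *For all $k\ge1$ and $n\ge2$,*
$$
\tfrac16\,n^{1/(4k-1)}\le C(k,n)\le3\,n^{1/(4k-1)} .
$$
*If $n\to\infty$ and $k/\ln n\to\infty$, then $C(k,n)\to e^{1/e}$. The same holds for the constant defined by $(S_1)$ and $\underline X_c\succeq_{(k+1)}\underline Y$ for general $n$-scenario variables.*

*Proof.* Theorem 2 gives the upper bounds, including the one for the limit. Theorem 3 gives the first lower bound, because $H/2\ge\frac14(n/2)^{1/(4k-1)}$ and $4\cdot2^{1/3}<6$.

For the lower bound on the limit, fix $1\le c<e^{1/e}$ and take the pair from Lemma 2 with $\alpha=1$, defined on $2N$ scenarios. Repeat each scenario $\lfloor n/(2N)\rfloor$ times, and set $X=\mu_X$, $Y=\mu_Y$ on the remaining ones. This multiplies $\|A\|_m$ and $\|B\|_m$ by a common factor at most one, so (3) persists. The strict inequality (6) persists for large $n$, and it excludes dominance of every degree. □

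*Remark 1.* If the conditions are imposed for all real orders $m\ge1$, the best exponent is $1/(4k)$. In Lemma 3 take $m=k/(1-s)$, so that both left hand sides in (12) equal $s(1-s)/k\le1/(4k)$. In Theorem 3 take $H=\lfloor(n/2)^{1/(4k)}\rfloor$ and $N=H^{4k}$. For the second degree, fractional orders thus improve $n^{1/3}$ only to $n^{1/4}$.

## 5. Stochastic efficiency in a set

Let $Q$ be a compact convex set of $n$-scenario variables, such as the returns of all convex combinations of given assets. If the vector of asset returns is centrally symmetric, every element of $Q$ is symmetric. An element of $Q$ is *efficient* if no other element strictly dominates it.

We consider the mixed models
$$
\max\Big\{\mu_X-\sum_{1\le m\le\infty}\lambda_m\bar\delta_X^{(m)}:\ X\in Q\Big\}, \tag{15}
$$
$$
\max\Big\{\mu_X-\sum_{1\le m\le\infty}\lambda_m\delta_X^{(m)}:\ X\in Q\Big\}, \tag{16}
$$
with $\lambda_m\ge0$ and finite *total weight* $\sum_m\lambda_m$. These extend the models of [8, Corollary 5] by admitting infinite sums, the order $m=\infty$, and any total weight. The following is a standard scalarization argument.

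**Proposition 2.** *For every $Y\in Q$ and $\alpha>0$, some problem (15) of total weight at most $\alpha$ has a solution $X$ satisfying $(S_\alpha)$. The same is true for (16) and $(D_\alpha)$.*

*Proof.* Let $I=\{0,1,\dots,\infty\}$ be the one-point compactification of the nonnegative integers. Put $f_0(X)=\mu_X$, and $f_m(X)=\mu_X-\alpha\bar\delta_X^{(m)}$ for $m\ge1$. These functions are concave in $X$, Lipschitz in $X$ uniformly in $m$, and continuous in $m\in I$. The set $\Pi$ of probability measures on $I$ is convex and weakly compact. The function
$$
\Phi(X,\pi)=\sum_{m\in I}\pi_m\big(f_m(X)-f_m(Y)\big)
$$
is continuous on $Q\times\Pi$, concave in $X$ and affine in $\pi$. Such a function on a product of compact convex sets has a saddle point $(X,\pi)$ [11].

The saddle value is nonnegative, because $\Phi(Y,\pi)=0$. Hence $f_m(X)\ge f_m(Y)$ for all $m$, which gives $(S_\alpha)$. Also, $X$ solves (15) with $\lambda_m=\alpha\pi_m$. The proof for (16) is identical. □

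Together with Theorems 1 and 2, this shows that the models of total weight at most one approximately cover the whole feasible set.

**Corollary 2.** *For every $Y\in Q$, some problem (15) of total weight at most one has a solution $X$ such that $\underline X_c\succeq_{(\infty)}\underline Y$ for $c=e^{1/e}$, and $\underline X_c\succeq_{(k+1)}\underline Y$ for all $k$ and $c$ as in (14). If all elements of $Q$ are symmetric, the same holds for (16), without truncation.*

*Remark 2.* Using only the orders $m\le M$ costs a further factor $n^{1/M}$. Indeed, apply the proof of Proposition 2 with $I=\{0,\dots,M\}$, and note that $\|A\|_m\le n^{1/M}\|A\|_M$ and $\|B\|_M\le\|B\|_m$ for $m>M$.

For a finite degree, neither diversification nor a larger total weight improves the order of magnitude.

**Theorem 4.** *Let $k,n,H$ be as in Theorem 3. There exist a segment $Q$ of symmetric $n$-scenario variables and $Y\in Q$ with the following property. If $W$ solves (15) or (16), with any weights, and $W_c\succeq_{(k+1)}\underline Y$, then $c>H/12$.*

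*Proof.* With $X,Y$ from Theorem 3, let $Q$ consist of the variables
$$
W(s)=(1-s)(1+X/2)+sY,\qquad 0\le s\le1 .
$$
They are symmetric, have mean $1-s$, and deviate from it by $(1-s)|X|/2+s|Y|$. If $s>1/2$, then $W(s)$ has a smaller mean than $W(0)$, and for $1\le m\le\infty$
$$
\delta^{(m)}_{W(s)}\ge\tfrac12\delta_Y^{(m)}\ge\tfrac12\delta_X^{(m)}=\delta^{(m)}_{W(0)} .
$$
The same inequality holds for semideviations. Thus every solution $W=W(s)$ has $s\le1/2$, and then $W_c\le1-H/(4c)$ on at least $H^{2k}$ scenarios. Inequality (1) at $\eta=-1$ gives
$$
H^{2k}\big(H/(4c)-2\big)_+^k\le(H^2-1)^k ,
$$
so $H/(4c)<3$. □

For $k=1$ this is a statement about conditional value at risk in a two-asset problem. The average of the $H^2$ worst outcomes exceeds $-2$ for $Y$. For every solution of every model (15) it is at most $1-H/4$, where $H$ is of order $n^{1/3}$.

For the infinite degree, a larger total weight removes the loss completely, and the threshold is exact.

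**Theorem 5.** *Let $Q$ be a compact convex set of symmetric $n$-scenario variables. Every $Y\in Q$ that is efficient under $\succeq_{(\infty)}$ solves a problem (16) of total weight at most $e$. For each $\alpha<e$ there exist $n$, such a set $Q$, and an efficient $Y\in Q$ that solves no problem (16) of total weight at most $\alpha$.*

*Proof.* Let $X$ be given by Proposition 2 for (16) and $\alpha=e$. By Theorem 1, $X\succeq_{(\infty)}Y$. Since $Y$ is efficient, the Laplace transforms of $X$ and $Y$ coincide for $t>0$. The two variables then have the same distribution, so $Y$ solves the same problem as $X$.

Now let $0<\alpha<e$. Choose $\gamma\in(\alpha/e,1)$ and $\rho\in(1/e,\gamma/\alpha)$. For a nonzero variable $B\ge0$ and an indicator $h$, the right derivative of $s\mapsto\|B+sh\|_m$ at zero is
$$
\rho_m(B,h)=\frac{\mathbb E\{hB^{m-1}\}}{\|B\|_m^{m-1}},\qquad m<\infty .
$$
We shall find $B$, $h$ and $t>0$ such that
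$$
\rho_m(B,h)<\rho\ \text{ for all finite }m,\qquad \mathbb E\{h\sinh(tB)\}>\gamma\,\mathbb E\cosh(tB). \tag{17}
$$

Start with $B=Z$ and $h=\mathbf 1_{\{Z\ge u\}}$. Then $\rho_m\le\|Z\|_m/m$. By (4), this is below $\rho$ for all but finitely many $m$, whatever $u$ is. A sufficiently large $u$ handles the remaining orders. As $t\uparrow1$, the variable $\cosh(tZ)-h\sinh(tZ)$ stays uniformly bounded, while $\mathbb E\cosh(tZ)\to\infty$. Hence (17) holds for some $t<1$. It still holds for $h=\mathbf 1_{\{u\le Z\le v\}}$ if $v$ is large enough.

Next choose $M\ge2$ with $\|Z\|_M>ev$, and pass to $B=Z_N$ and $h=\mathbf 1_{\{u\le Z_N\le v\}}$. For large $N$ we have $\|B\|_M>ev$, so
$$
\rho_m(B,h)\le\big(v/\|B\|_m\big)^{m-1}<1/e\quad\text{for }m\ge M .
$$
The finitely many other inequalities in (17) hold for large $N$ by dominated convergence. Since $h=0$ where $B$ is maximal, the right derivative $\rho_\infty$ of $\|B+sh\|_\infty$ at zero vanishes.

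Let $Q$ be the segment of symmetric $2N$-scenario variables
$$
W(s)=s\gamma+\varepsilon(B+sh),\qquad 0\le s\le1,
$$
and let $Y=W(0)$. The function
$$
\mathbb Ee^{-tW(s)}=e^{-ts\gamma}\,\mathbb E\cosh\big(t(B+sh)\big)
$$
is convex in $s$, and by (17) its derivative at zero is positive. Thus $Y$ is its unique minimizer, so $Y$ is efficient under $\succeq_{(\infty)}$.

Finally, consider a problem (16) of total weight at most $\alpha$. The difference quotients of $\|B+sh\|_m$ lie in $[0,1]$, so its objective can be differentiated term by term. Its right derivative at $s=0$ is
$$
\gamma-\sum_m\lambda_m\rho_m\ge\gamma-\alpha\rho>0 .
$$
Hence $Y$ does not solve it. □

Theorem 5 does not say that all solutions with total weight above one are efficient. Also, we have proved that $e^{1/e}$ is best possible for the comparison of two outcomes. We do not claim that it is best possible for the convex sets of Corollary 2.

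## 6. Conclusions

Taken over all orders, the necessary conditions of [8] come within a constant factor of being sufficient for dominance of infinite degree. For bounded outcomes that are symmetric, or truncated at their means, the gap is exactly a contraction by $e^{1/e}$, or alternatively an increase of the trade-off coefficient from $1$ to $e$. In compact convex sets of symmetric outcomes with finitely many equally likely scenarios, $e$ is also the least total weight that always lets mixed mean–deviation models reach every outcome efficient in this degree.

For a fixed finite degree no such constant exists. With $n$ scenarios the worst case loss in degree $k+1$ is of order $n^{1/(4k-1)}$, and it occurs already with two assets. No choice of weights on the integer orders avoids it. The loss stays bounded precisely when the degree grows at least in proportion to $\ln n$.
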